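# Exploring Around the Average: A Sharp Failure Threshold for Interactive SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) learns a single-index model from bandit feedback at a near-optimal rate when it plays random actions around its current iterate. We ask what happens when it plays around a running average of its iterates instead. The answer changes abruptly at an explicit critical length of the averaging window. Below this length, averaging shortens the burn-in, and we compute the burn-in time to leading order. Above it, the iterate runs away from its own average and does essentially no better than random search. In dimension $d$, this lasts for $e^{\Omega(d)}$ steps for linear, quadratic and cubic links, and for a stretched exponential time for higher powers. The same mechanism can erase a warm start. For linear bandits, failure begins at a window of length $\widetilde\Theta(d)$ and ends at $d^{2+o(1)}$, so both short and very long windows succeed. Evaluating the gradient at the average removes the failure.

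## 1 Introduction

Averaging the iterates is a standard way to improve SGD. It yields asymptotically efficient estimates [PJ92], damps the oscillations of learned policies [BFK+23], and can recover a planted direction that the last iterate misses [WDL26]. In these results the average is only an output. In an interactive problem, a learner that trusts the average will also act on it, as in [CLS21], and the average then determines the data.

We study this feedback in the interactive single-index model, or *ridge bandit*. At time $t$ the learner plays $a_t\in\mathbb S^{d-1}$ and observes
$$r_t=f(\langle\theta^\star,a_t\rangle)+N_t,$$
where the link $f$ is known, $\theta^\star\in\mathbb S^{d-1}$ is unknown, and $N_t$ is noise. The *burn-in* is the time needed to reach constant correlation with $\theta^\star$. Rajaraman and Han [RH26] showed that spherical SGD has a near-optimal burn-in, for instance $\widetilde O(d^3)$ for the cubic link, when each action is a random perturbation of the current iterate $\theta_t$.

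We keep their update and move the center of exploration to an exponential moving average $v_t$ with window $W\ge1$. Fix $\sigma\in(0,1)$, and let $\rho=\sqrt{1-\sigma^2}$ and $\Pi(v)=v/\|v\|$. Starting from $v_1=\theta_1$, run
$$
\begin{aligned}
a_t&=\rho v_t+\sigma Z_t,\qquad Z_t\sim\mathrm{Unif}(\mathbb S^{d-1}\cap v_t^\perp),\\
\theta_{t+1}&=\Pi\Big(\theta_t+\eta\big(r_t-f(\langle\theta_t,a_t\rangle)\big)f'(\langle\theta_t,a_t\rangle)(I-\theta_t\theta_t^\top)a_t\Big),\\
v_{t+1}&=\Pi\big((1-1/W)v_t+\theta_{t+1}/W\big).
\end{aligned}\tag{1}
$$
The algorithm of [RH26] is the case $W=1$. *Does it still learn when $W>1$?*

One might expect so, because every update remains an unbiased gradient step on a loss minimized at $\theta^\star$. During the burn-in, however, the model predicts much larger rewards than it observes, and the quickest way to lower the loss is to move away from the actions. When $W=1$ this force is radial, and the projection removes it. When the center lags behind, the force pushes $\theta_t$ away from $v_t$. If the push exceeds the rate $1/W$ at which $v_t$ catches up, the average ends up chasing the iterate around a great circle. We prove that the rewards then fail to turn this circle toward $\theta^\star$.

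**Notation.** We write $m_t=\langle\theta^\star,\theta_t\rangle$, $x_t=\langle\theta^\star,v_t\rangle$, $\alpha=1/W$, $\lambda=\eta W$ and $L=\log d$. Limits are taken as $d\to\infty$, and "with high probability" means with probability $1-o(1)$. Constants $c,C>0$ may depend on $f$, $\sigma$, the noise law and the fixed parameters of a statement. The notation $\widetilde O$ hides powers of $\log d$.

### 1.1 Main results

The noise variables are i.i.d., independent of the exploration, and have a fixed centered 1-subGaussian law with positive variance.

**Assumption 1.1.** The link $f\in C^3([-1,1])$ has $f(0)=0$, is convex on $[0,1]$, and is non-decreasing or even. For some integer $p\ge1$ and $k=\max\{p,2\}$,
$$f'(x)\ge cx^{p-1}\ \text{ on }[0,1],\qquad |f'(x)|\le C|x|^{p-1},\quad |f''(x)|\le C|x|^{k-2}\ \text{ on }[-1,1].$$

This assumption is in force throughout, and it covers $f(x)=x^p$ for every integer $p\ge1$. We consider two initializations. In both, $K>0$ is a constant.

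| Start | Initial correlation | Limit $m_\circ$ | Step size $\eta$ |
|---|---|---|---|
| Cold | $\lvert m_1\rvert\le L/\sqrt d$ | $0$ | $d^{-k/2}L^{-K}$ |
| Warm | a constant $m_1\in(0,1)$ | $m_1$ | $d^{-1}L^{-K}$ |

A uniformly random $\theta_1$ is a cold start with high probability. Up to logarithms, these are the step sizes that [RH26, Lemmas 4.1 and 4.2] prescribe at the given correlation. Define the *critical window* by
$$W_c=\frac1{\eta\,\kappa(m_\circ)},\qquad \kappa(m)=\rho f'(\rho)\big(f(\rho)-f(\rho m)\big).$$
Let $X$ be one coordinate of a uniform point on $\mathbb S^{d-2}$, and put
$$H(x)=\frac d{d-2}\mathbb E\Big[f'\big(\rho x+\sigma\sqrt{1-x^2}X\big)(1-X^2)\Big],\qquad \mu(x)=\sigma^2f'(\rho)(1-x^2)H(x).$$
Then $\eta\mu(m)/d$ is the drift of unaveraged SGD [RH26, Lemma 2.1].

**Theorem 1.2 (Short windows).** *Fix $\varepsilon\in(0,1)$ and $m_*\in(m_\circ,1)$, and let $K$ be sufficiently large. Suppose $m_1\ge d^{-1/2}$ and $1\le W\le(1-\varepsilon)W_c$. With high probability, $m_t$ first reaches $m_*$ at time*
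$$(1+o(1))\,\frac d\eta\int_{m_1}^{m_*}\frac{1-\eta W\kappa(x)}{\mu(x)}\,dx,\tag{2}$$
*which is $\widetilde O(d^k)$. Formula (2) also holds for any smaller step size $\eta\ge d^{-O(1)}$, with the corresponding $W_c$.*

**Theorem 1.3 (Long windows).** *Let $W/W_c$ be any constant greater than $1$. With high probability,*
$$\max\{m_t^2,x_t^2\}\le\frac{C\log t+\widetilde O(1)}d\tag{3}$$
*simultaneously for all $t$ in the following ranges.*

1. *(Cold start) All $t\le e^{cd}$ if $p\le3$, and all $t\le\exp(cd^{1/p})$ if $p\ge4$.*
2. *(Warm start) All $CL/\eta^2\le t\le e^{cd}$, provided $\lambda\rho f'(0)|f(-\rho m_\circ)|<1$. This condition is automatic for $p\ge2$.*

The best of $t$ random guesses has squared correlation of order $(\log t)/d$, so (3) is essentially the performance of random search. For $p\ge2$, part 2 shows that a long enough window erases any fixed initial correlation below $1$ in $\widetilde O(d^2)$ steps.

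The burn-in time improves all the way up to the threshold. For a cold start and $p\ge2$, the integral in (2) is dominated by small $x$, so averaging multiplies the burn-in time by $1-W/W_c+o(1)$. For the cubic link, the window $0.99W_c$ is thus asymptotically a hundred times faster than no averaging at the same step size. The window $1.01W_c$ needs $e^{\Omega(d)}$ steps.

When $f'(0)>0$, as in linear bandits, we can also treat much longer windows. Here $W_c=\widetilde\Theta(d)$.

**Theorem 1.4 (A second transition).** *Let $p=1$, take a cold start, and fix $\varepsilon>0$.*

1. *If $(1+\varepsilon)W_c\le W\le d^{2-\varepsilon}$, then with high probability, for all $t\le\exp(\widetilde\Omega(d))$,*
$$\max\{m_t^2,x_t^2\}\le\frac{C\log t}d+\widetilde O\Big(\frac W{d^2}\Big).$$
2. *If $W\ge d^{2+\varepsilon}$, then for every fixed $m_*<1$ there is $T=\widetilde O(d^2)$ such that $m_T\ge m_*$ with high probability.*

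### 1.2 Related work

**Ridge bandits.** Near-optimal burn-in procedures appear in [LH21, HHK+21, RHJR24]. The last of these also proves polynomial suboptimality results for optimism and regression oracles. The closest work to ours is [RH26], which builds on the i.i.d. analysis of [BGJ21] and treats $W=1$. Its example of failure uses a non-monotone link with a spurious local optimum. The failure found here occurs even for the linear link.

**Staleness.** Mitliagkas et al. [MZHR16] showed that stale gradients act like momentum, and the factor $1-\eta W\kappa$ in (2) has a similar interpretation. Song et al. [SXX+26] study a collapse boundary governed by the product of staleness and learning rate in asynchronous policy optimization. In (1) the gradient is current and only the sampling distribution lags. We know of no earlier result that identifies a sharp threshold between polynomial and exponential learning time for this feedback.

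**Self-repelling motion.** Processes that interact with their own past are studied in [BLR02]. Spontaneous motion above a critical coupling is familiar in physics [MLB13]. Our proof uses two standard devices: exponential drift bounds [Haj82], and the position–velocity cross term in Lyapunov functions for Langevin dynamics [MSH02]. The new ingredient is the correction $J$ in Section 4.2, which cancels the effect of the rewards.

### 1.3 Organization

Section 2 describes a single update. Sections 3 and 4 analyze short and long windows. Section 5 gives a repair and discusses the scope of the results. The remaining proofs are in the appendix.

## 2 Analysis of the averaged SGD update

Fix a time $t$ and drop it from the notation. In one-step formulas, $\mathbb E$ is conditional on the history $\mathcal F_t$ before $Z_t$ is drawn, and $\Delta$ denotes the increment from $t$ to $t+1$. Choose orthonormal vectors $v,e,n$ such that
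$$\theta=qv+we,\qquad\theta^\star=xv+ye+zn,\qquad w,z\ge0.$$
If $w=0$, take $e\perp\theta^\star$. The *gap* $w$ is the sine of the angle between the iterate and the average. The quantity $s=\sqrt{x^2+y^2}$ measures the alignment of their plane with $\theta^\star$. Since $m=qx+wy$, both $|m|$ and $|x|$ are at most $s$. We write $\hat x=|x|+d^{-1/2}$ and $\hat s=s+d^{-1/2}$.

Let $X_1=\langle Z,e\rangle$ and $X_2=\langle Z,n\rangle$, and define
$$A=\langle\theta,a\rangle=\rho q+\sigma wX_1,\qquad A^\star=\langle\theta^\star,a\rangle=\rho x+\sigma(yX_1+zX_2),$$
$$b=(r-f(A))f'(A),\qquad g(q,x)=\rho f'(\rho q)\big(f(\rho q)-f(\rho x)\big).$$
Note that $g(1,x)=\kappa(x)$. Because the noise has positive variance, $\mathbb Eb^2\ge c$ wherever $f'(\rho q)$ is bounded away from zero.

The variable $Y=1+|N|+\sqrt d(|X_1|+|X_2|)$ is conditionally $O(1)$-subGaussian, and $|b|\le CY$. We write $O_*(B)$ for a quantity bounded by $CBY^j$ with $j$ fixed. The symbol $\iota$ denotes a power of $L$ whose exponent may change between lines but does not depend on $K$. Over polynomial horizons, we work on the high-probability event that all $Y_t\le L$ and that the martingale bounds of Lemma B.1 hold.

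**Lemma 2.1 (Mean gradient).** *We have*
$$\rho\,\mathbb Eb=-g(q,x)+O(d^{-1/2}),\qquad \mathbb EbX_1=O\Big(\frac{w+\hat x^{p-1}}d\Big),\qquad \mathbb EbX_2=O\Big(\frac{\hat x^{p-1}}d\Big),$$
*and more precisely*
$$\mathbb EbX_2=\frac{\sigma z}df'(\rho q)H(x)+O\Big(\frac{\hat x^{k-2}}{d^2}\Big).\tag{4}$$
*If $x\ge\frac12d^{-1/2}$ is bounded away from $1$, then $H(x)\asymp\mu(x)\asymp x^{p-1}$ and $|\mu'(x)|\le C\mu(x)/x$.*

The next lemma describes the correlation while the gap is small.

**Lemma 2.2 (Correlation).** *Let $q\ge0$, let $|x|$ be bounded away from $1$, and suppose $|x|,|m|,d^{-1/2}=O(\ell)$. With $u=m-x$, we have $\Delta m=O_*(\eta\ell)$ and*
$$\mathbb E\Delta m=\eta\Big[\frac{\mu(x)}d+\kappa_d(x)u+O(w^2\ell+w|u|+\eta\ell)\Big].$$
*Here $\kappa_d=\kappa+O(d^{-1/2})$ is a deterministic $O(1)$-Lipschitz function.*

The last lemma describes the gap and the plane.

**Lemma 2.3 (Gap and plane).** *Let $\alpha=O(\eta)$. Then $|\Delta q|\le C\eta Y$, and*
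$$\Delta q=\eta b(\rho-qA)+\alpha w^2+O(\eta^2Y^2),\qquad \mathbb E\Delta q=-\eta w^2\big(g(q,x)-1/\lambda\big)+O(\eta/\sqrt d),\tag{5}$$
$$\Delta(w^2)=-2(\eta bA+\alpha q)w^2+2\eta\sigma wbX_1+\eta^2\sigma^2b^2+O_*(\eta^2w^2+\eta^2/d).\tag{6}$$
*If $w>0$, put $\gamma=\eta/w$. Then*
$$x_{t+1}=x\cos\omega+y^+\sin\omega,\qquad y_{t+1}=y^+\cos\omega-x\sin\omega,\tag{7}$$
*where $y^+=y+\gamma\sigma zbX_2+O(\gamma^2b^2)$, $0\le\omega\le2\alpha$, and $\omega=\alpha w+O(\alpha\eta Y)$. Moreover,*
$$\Delta(s^2)=2\gamma\sigma yz\,bX_2-(1+O_*(\gamma))\gamma^2\sigma^2b^2y^2+O_*\Big(\gamma^2\Big(\frac{|y|}{\sqrt d}+\frac1d\Big)\Big),\tag{8}$$
*and $|\Delta(s^2)|\le C(\gamma|ybX_2|+\gamma^2b^2)$.*

## 3 Analysis of short windows

This section proves Theorem 1.2. Set
$$D_t=\theta_t-v_t,\qquad u_t=m_t-x_t,\qquad \ell_t=\max_{j\le t}x_j,\qquad\beta_t=\ell_t^{p-1}/d.$$
Since $\ell_t\ge m_1\ge d^{-1/2}$, our step sizes satisfy $\eta\ell_t=O(L^{-K}\beta_t)$. For large $K$, therefore,
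$$\iota\eta\ell_t=o(\beta_t),\qquad\beta_t=o(\ell_t).\tag{9}$$
Fix a small constant $\delta>0$ and a large constant $C_0$. Let $\tau$ be the first time at which one of the following fails:
$$(1-\delta)\ell_t\le x_t\le\frac{1+m_*}2,\qquad\|D_t\|\le\delta,\qquad|u_t|\le\ell_t,\qquad t\le d^{C_0}.$$
We have $\lambda=O(1)$. For small $\delta$, we also have $0\le\lambda\kappa(x)\le1-\varepsilon/2$ on $[(1-2\delta)m_1,1]$.

### 3.1 The average stays close

Put $\tilde v_j=(1-\alpha)v_j+\alpha\theta_{j+1}$. Since $\|\tilde v_j\|^2=1-\alpha(1-\alpha)\|\theta_{j+1}-v_j\|^2$, for $j<\tau$ we can write
$$v_{j+1}=(1+\alpha\nu_j)\tilde v_j,\qquad0\le\nu_j\le2\|D_j\|^2+\iota\eta^2.$$
Unrolling the recursion for $D_t$ gives
$$D_{t+1}=\sum_{j\le t}(1-\alpha)^{t-j}\big[(1-\alpha)\Delta\theta_j-\alpha\nu_j\tilde v_j\big].\tag{10}$$

By symmetry,
$$\mathbb E\Delta\theta=\eta(I-\theta\theta^\top)\big(\rho v\,\mathbb Eb+\sigma e\,\mathbb EbX_1+\sigma n\,\mathbb EbX_2\big)+O(\eta^2).$$
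As $\|(I-\theta\theta^\top)v\|=w\le\|D\|$, Lemma 2.1 yields
$$\|\mathbb E\Delta\theta\|\le\eta(\kappa(x)+C\delta)\|D\|+C\eta\beta+C\eta^2.$$
By Lemma B.1, the martingale part of (10) is at most $\iota\eta/\sqrt\alpha\le\iota\sqrt\eta$. The weights in (10) sum to at most $1/\alpha$. Hence, for small $\delta$,
$$\|D_{t+1}\|\le(1-\varepsilon/3)\max_{j\le t}\|D_j\|+C\beta_t+\iota\sqrt\eta.$$
Since $\beta_t$ is non-decreasing, this proves the first of the bounds
$$\|D_t\|\le C\beta_t+\iota\sqrt\eta,\qquad|u_t|\le C\beta_t+\iota\sqrt\eta\,\ell_t\qquad(t\le\tau).\tag{11}$$

For the second, take the inner product of (10) with $\theta^\star$. The first bound and (9) give $\nu_j\langle\theta^\star,\tilde v_j\rangle=o(\beta_j)$. Lemma 2.2 gives $|\mathbb E\Delta m|\le\eta(\kappa(x)+o(1))|u|+C\eta\beta$, and the martingale part is at most $\iota\sqrt\eta\,\ell_t$. The same contraction argument applies.

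### 3.2 The burn-in time

By (9) and (11), each of $w^2\ell$, $w|u|$, $u^2$ and $|\Delta m|$ is $o(\beta)$. Since $\Delta x=\alpha(u+\Delta m+\nu\langle\theta^\star,\tilde v\rangle)$, it follows that
$$\lambda\Delta x=\eta u+o(\eta\beta),\qquad\lambda(\Delta x)^2=o(\eta\beta),\qquad\Delta x=o(\ell).$$
Define $M_t=m_t-\lambda\int_0^{x_t}\kappa_d$. The integral cancels the term $\eta\kappa_d(x)u$ in Lemma 2.2, leaving
$$\Delta M=(1+o(1))\frac\eta d\mu(x)+(\Delta m-\mathbb E\Delta m).$$
On an interval $[t_1,t_2)$ with $t_2\le\tau$, Lemma B.1 bounds the sum of the martingale terms by
$$\iota\Big(\sum\eta^2\ell_t^2\Big)^{1/2}\le\iota L^{-K/2}\Big(\ell_{t_2}\sum\eta\beta_t\Big)^{1/2}=o\Big(\ell_{t_2}+\sum\eta\beta_t\Big).$$
Also $M_t=F(x_t)+o(\ell_t)$, where $F(x)=\int_0^x(1-\lambda\kappa)$. Thus, uniformly over such intervals,
$$F(x_{t_2})-F(x_{t_1})=(1+o(1))\frac\eta d\sum_{t_1\le t<t_2}\mu(x_t)+o(\ell_{t_2}).\tag{12}$$

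On the range visited, $\varepsilon/2\le F'\le1$. Taking $t_1$ to be the time of the running maximum shows that $x_t=(1-o(1))\ell_t$. Together with (11), this means that $\tau$ can only be triggered by $x_t>(1+m_*)/2$ or by the time cap.

Fix a small $\xi>0$. Partition $[m_1,m_*]$ into intervals $[a,a']$ with $1+\xi\le a'/a\le1+3\xi$. Between the first passages of $x_t$ through $a$ and $a'$, Lemma 2.1 gives $\mu(x_t)=(1+O(\xi))\mu(a)$. By (12), the crossing takes
$$(1+O(\xi)+o(1))\frac d\eta\int_a^{a'}\frac{F'(x)}{\mu(x)}\,dx$$
steps. The total is polynomial in $d$, so the cap is not reached when $C_0$ is large. Summing and letting $\xi\to0$ proves (2) for $x_t$.

Finally, $m_t=x_t+o(1)$, and changing $m_*$ by $\xi$ changes (2) by a factor $1+O(\xi)$. So (2) holds for $m_t$ as well. The bound $\widetilde O(d^k)$ follows from $\mu(x)\asymp x^{p-1}$. ∎

## 4 Analysis of long windows

Throughout this section $W\ge(1+\varepsilon)W_c$, so $\lambda\ge c$ and $\alpha=O(\eta)$.

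### 4.1 The gap opens and stays open

Assumption 1.1 gives $\kappa(x)\ge\kappa(|x|)$, and $\kappa$ decreases on $[0,1]$. By continuity, there are small constants $\delta,w_0>0$ such that
$$g(q,x)-1/\lambda\ge c\qquad\text{whenever }q>0,\ w\le w_0,\ |x|\le m_\circ+\delta.\tag{13}$$
Let $\tau_0$ be the first time that $w_t\ge w_0$.

**Lemma 4.1 (Opening of the gap).** *With high probability, $\tau_0=O(L/\eta)$ and $q_{\tau_0}=\sqrt{1-w_0^2}-o(1)$. Moreover, $s_{\tau_0}$ and all $|m_t|,|x_t|$ with $t\le\tau_0$ are at most $|m_1|+\widetilde O(d^{-1/2})$.*

After $\tau_0$, we confine the process to
$$\mathcal R=\{q_-\le q\le q_+,\ s\le\bar s\},\qquad q_+=\sqrt{1-w_0^2/4}.$$
The remaining parameters, including a weight $\vartheta$ used in Section 4.2, depend on the theorem.

- **Setting A (Theorem 1.3).** Take $\vartheta=0$ and $\bar s=m_\circ+\delta$, except that $\bar s=d^{-1/2+1/(2p)}$ for a cold start with $p\ge4$. For small $\delta$, the hypotheses give $g(0,x)=-\rho f'(0)f(\rho x)\le1/\lambda-c$ on $|x|\le\bar s$. Choose a small constant $q_->0$ such that $g\le1/\lambda-c/2$ for $q\in[q_-,2q_-]$ and $|x|\le\bar s$.
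- **Setting B (Theorem 1.4).** Take $\vartheta=L^{-K-1}$, $\bar s=L^{-K-2}$ and $q_-=-3\bar s$. Since $f'(0)>0$, we have $g\le-c\bar s$ for $q\in[-3\bar s,-2\bar s]$ and $|x|\le\bar s$.

In both settings $w$, $z$ and $f'(\rho q)$ are bounded away from zero on $\mathcal R$. Put $T_{\max}=\exp(cd\bar s^2)$ with $c$ small.

**Lemma 4.2 (Persistence of the gap).** *With high probability, $q_t\in[q_-,q_+]$ from time $\tau_0$ until $T_{\max}$ or the first time that $|x_t|>\bar s$, whichever is earlier.*

*Proof.* By (5), (13) and the choices above, each endpoint of $[q_-,q_+]$ has an adjacent layer of width $\varpi\ge c\bar s$ in which the drift of $q$ points inward and has size at least $c\eta\varpi$.

Consider the upper layer, with inner edge $q_0$, and let $U=\exp(c'\varpi(q-q_0)/\eta)$. Since $|\Delta q|\le C\eta Y$, for small $c'$ we have $\mathbb E\Delta U\le0$ in the layer and $\mathbb E\Delta U\le C$ below it. Initially $U\le1$. By optional stopping, the probability of an upper exit by time $T_{\max}$ is at most $CT_{\max}e^{-c'\varpi^2/\eta}$. This is $o(1)$ because $1/\eta\ge dL^K$. The lower layer is handled in the same way. ∎

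### 4.2 The rewards do not turn the plane

We first explain the cancellation behind the proof. Let
$$h(q)=\frac{f'(\rho q)}{1-q^2}.$$
By (4) and (8), the rewards contribute about $\eta\sigma^2h(q)H(x)wy$ to the drift of $-\frac d2\log(1-s^2)$. By (7), this is about $\lambda\sigma^2h(q)H(x)\Delta x$. If $q$ were constant, it would be the increment of a function of $x$, and so would sum to zero over each revolution. In fact $q$ varies, lagging behind an equilibrium that depends on $x$. The following construction shows that this lag does not help the alignment.

Put $Q=f'(A)(\rho-qA)$, and let $Q_0=\rho w^2f'(\rho q)$ be its value at $X_1=0$. Define
$$R(x)=\rho\int_0^xH,\qquad E(q)=\frac{\mathbb E[f(A)Q]-w^2/\lambda}{Q_0},\qquad\zeta=E(q)-R(x),$$
$$J(q,x)=\frac{\sigma^2}\rho\Big[\int_{q_+}^qh'(t)E(t)\,dt-h(q)R(x)\Big]+\vartheta\zeta^2.$$
Then
$$\partial_qJ=G(q)\zeta,\qquad\partial_xJ=-\sigma^2h(q)H(x)+O(\vartheta|\zeta|),\qquad\text{where }G=\frac{\sigma^2}\rho h'+2\vartheta E'.\tag{14}$$

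We claim that $c\vartheta\le G\le C$ on $\mathcal R$. The upper bound is immediate. Convexity gives $h'\ge0$ on $[0,1)$, which settles Setting A. In Setting B, the Lipschitz continuity of $h'$ and $f''$ gives $h'(q),f''(\rho q)\ge-C\bar s$ on $\mathcal R$. Differentiating under the expectation,
$$E'(q)=\rho f'(\rho q)+\frac{f''(\rho q)}{\lambda f'(\rho q)^2}+O(d^{-1/2})\ge c.$$
The claim follows because $\bar s=o(\vartheta)$.

The function $J$ has bounded $C^2$ norm on a fixed neighborhood of the relevant values of $(q,x)$. Extend it to $[-1,1]^2$ with a smooth cutoff. Let $\phi\in C^2([0,1])$ be a fixed function with $\phi'\ge1$ that equals $-\log(1-t)$ on $[0,(m_\circ+\delta)^2]$. For a small constant $c_1>0$, our Lyapunov function is
$$V=\frac d2\phi(s^2)+\lambda J(q,x)+c_1\lambda\eta d\,xy.$$
Under the hypotheses of Theorems 1.3 and 1.4(1), we have $\lambda\eta=o(1)$. Hence, at every state,
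$$V=(1+o(1))\frac d2\phi(s^2)+O(\lambda).\tag{15}$$

**Lemma 4.3 (Lyapunov inequality).** *Under these hypotheses, there is a constant $c_2>0$ such that on $\mathcal R$,*
$$\mathbb E\Delta V\le\eta^2(C\lambda-cds^2),\qquad\mathbb Ee^{c_2\Delta V}\le1+\eta^2(C\lambda-cds^2).$$

*Proof.* Our parameters satisfy
$$\hat s^{k-3}+\lambda\hat s^{2k-4}=o(\eta d^2)\ \text{ on }\mathcal R,\qquad\vartheta=o(\eta d).\tag{16}$$
When $\eta=\widetilde\Theta(1/d)$, this follows from $d^{-1/2}\le\hat s\le2$ and $\lambda\le d^{1-\Omega(1)}$. For a cold start with $p=3$, the left side is $O(1)$ and $\eta d^2=\widetilde\Theta(\sqrt d)$. For a cold start with $p\ge4$, the left side is $O(d^{2-p/2-3/(2p)})$ and $\eta d^2=\widetilde\Theta(d^{2-p/2})$. We now treat the three terms of $V$.

**The alignment term.** On $\mathcal R$ we have $\gamma\asymp\eta$ and $\phi'(s^2)=z^{-2}$. The Taylor remainder is $O(d\,\Delta(s^2)^2)=O_*(\eta^2)$. By (4) and (8),
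$$\mathbb E\Delta\Big[\frac d2\phi(s^2)\Big]\le\eta\sigma^2hHwy-c\eta^2dy^2+C\eta^2+C\eta\hat s^{k-1}/d.\tag{17}$$
Here the error $\eta^2\sqrt d|y|$ has been absorbed by Young's inequality.

**The correction term.** Assumption 1.1 and Taylor's theorem give
$$\mathbb E[f(A^\star)(Q-Q_0)]=O\Big(\frac{\hat s^p}{\sqrt d}\Big),\quad \mathbb Ef(A^\star)-f(\rho x)=O\Big(\frac{\hat s^{k-2}}d\Big),\quad R(x)-f(\rho x)=O\Big(\frac{\hat s^{k-1}}{\sqrt d}\Big).$$
The last estimate follows by integrating $H(x)-f'(\rho x)=O(\hat x^{k-2}/\sqrt d)$. All three errors are $O(\hat s^{k-1}/\sqrt d)$, so the first formula in (5) yields
$$\mathbb E\Delta q=-\eta Q_0\zeta+O(\eta\hat s^{k-1}/\sqrt d+\eta^2).$$
By (7), $\lambda\Delta x=\eta wy+O_*(\eta^2)$. The Taylor remainder in $\Delta J$ is $O(\eta^2Y^2)$. Using (14),
$$\lambda\mathbb E\Delta J=-\eta\sigma^2hHwy-\lambda\eta Q_0G\zeta^2+O\Big(\lambda\eta G|\zeta|\frac{\hat s^{k-1}}{\sqrt d}+\vartheta\eta|\zeta y|+\lambda\eta^2\Big).$$
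Since $Q_0\ge c$ and $c\vartheta\le G\le C$, Young's inequality gives
$$\lambda\mathbb E\Delta J\le-\eta\sigma^2hHwy-c\lambda\eta G\zeta^2+C\Big(\frac{\lambda\eta\hat s^{2k-2}}d+\frac{\vartheta\eta y^2}\lambda+\lambda\eta^2\Big).\tag{18}$$

**The cross term.** By (7),
$$x_{t+1}y_{t+1}=xy^+\cos2\omega+\tfrac12\big((y^+)^2-x^2\big)\sin2\omega.$$
Lemma 2.1 gives $\mathbb E(y^+-y)=O(\eta/d)$. Therefore
$$\lambda\eta d\,\mathbb E\Delta(xy)=\eta^2dw(y^2-x^2)+O(\lambda\eta^2).\tag{19}$$

**Combining the terms.** The first terms of (17) and (18) cancel. By (16), the remaining errors are $O(\lambda\eta^2)+o(\eta^2d\hat s^2)$. For small $c_1$, (19) transfers part of the negative drift from $y^2$ to $x^2$, and we obtain
$$\mathbb E\Delta V\le\eta^2(C\lambda-cds^2)-c\lambda\eta G\zeta^2.\tag{20}$$

Lemma 2.3 and (14), together with $\eta d\le1$ and $\lambda\eta=o(1)$, also give
$$|\Delta V|\le BY^2,\qquad B=C\eta\big(\sqrt d\,\hat s+\lambda G|\zeta|\big)=o(1).$$
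Since $Y^2$ is subexponential, $\mathbb Ee^{c_2\Delta V}\le1+c_2\mathbb E\Delta V+Cc_2^2B^2$. We have $B^2\le C\eta^2(ds^2+1)+o(\lambda\eta G\zeta^2)$, so (20) absorbs the last term when $c_2$ is small. ∎

### 4.3 Proof of Theorems 1.3 and 1.4(1)

Work on the event of Lemma 4.1, and let $\tau$ be the first exit from $\mathcal R$ after $\tau_0$. Put $U_t=e^{c_2V_t}$. If $ds^2$ exceeds a large multiple of $\lambda$, Lemma 4.3 contracts $U$ in expectation by a factor $1-\eta^2$. Otherwise $U\le e^{C\lambda}$ by (15). In both cases, on $\mathcal R$,
$$\mathbb E[U_{t+1}\mid\mathcal F_t]\le(1-\eta^2)U_t+\eta^2e^{C\lambda}.$$
For a stopping time $t_1\ge\tau_0$ and $t\ge t_1$, iteration gives $\mathbb E[U_t\mathbf 1_{t\le\tau}\mid\mathcal F_{t_1}]\le U_{t_1}+e^{C\lambda}$. Apply Markov's inequality with failure probability $1/(dt^2)$ and sum over $t$. With high probability,
$$V_t\le\max\{V_{t_1},0\}+C(\lambda+\log(dt))\qquad\text{for all }t_1\le t\le\tau.\tag{21}$$

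**Cold start.** Take $t_1=\tau_0$. Lemma 4.1, (15) and (21) give
$$ds_t^2\le C(\lambda+\log t)+\widetilde O(1)\qquad(t_1\le t\le\tau).\tag{22}$$
For $t\le T_{\max}$, the right side is less than $d\bar s^2$, so the process cannot exit through $s>\bar s$. Lemma 4.2 rules out the other exits. Hence (22) holds up to $T_{\max}$, and Lemma 4.1 covers the earlier times. This proves Theorem 1.3(1). It also proves Theorem 1.4(1), since there $c\le\lambda\le W/d$.

**Warm start.** Here $\lambda$ is constant. Applying (21) from $\tau_0$ gives $s_t\le m_\circ+o(1)<\bar s$ over any polynomial horizon. With Lemma 4.2, this shows that with high probability $\tau$ exceeds $t_1=\tau_0+\lceil CL/\eta^2\rceil$.

Add a constant to $V$ to make it nonnegative. Lemma 4.3 and (15) give $\mathbb E\Delta V\le-c\eta^2V+C\eta^2$ on $\mathcal R$. Since $V_{\tau_0}=O(d)$, a large constant in $t_1$ makes the expectation of $V_{t_1}\mathbf 1_{t_1\le\tau}$ bounded. Thus $V_{t_1}\le L$ with high probability. Applying (21) from $t_1$ gives (22), and the proof ends as for a cold start. ∎

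### 4.4 Proof of Theorem 1.4(2)

We may assume $m_*>0$. Let $T=\lceil C_1d/\eta\rceil$ for a large constant $C_1$. By time $T$, the average has moved by $O(\alpha T)=\widetilde O(d^{-\varepsilon})$. Hence $|x_t|\le\bar s$ throughout, with $\bar s$ as in Setting B. Lemmas 4.1 and 4.2 give $y_{\tau_0}=o(1)$ and $q_t\in[q_-,q_+]$ on $[\tau_0,T]$.

On this range $q\,g(q,x)\ge cq^2-o(1)$, and $1/\lambda=o(1)$. So (5) gives $\mathbb E\Delta(q^2)\le-c\eta q^2+o(\eta)$, and $q_T\to0$ in probability.

By (7), $\Delta y=\gamma\sigma zbX_2+O_*(\eta^2+\alpha)$, where $\eta^2+\alpha=o(\eta/d)$. Let $y_*=(1+m_*)/2$. Since $H(x)=f'(0)+o(1)$, (4) gives $\mathbb E\Delta y\ge c\eta/d$ whenever $|y|\le y_*$. On every subinterval of $[\tau_0,T]$, the martingale part of $y$ is at most $\iota\eta\sqrt{T/d}=o(1)$. For large $C_1$, therefore, $y$ reaches $y_*$ and then stays above $y_*-o(1)$ until time $T$. Hence $m_T=q_Tx_T+w_Ty_T\ge m_*$ with high probability. ∎

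## 5 Discussion

**Lowering the step size.** A given window can be made safe by taking $\eta\le(1-\varepsilon)/(\kappa(0)W)$. By (2), the burn-in from a cold start is then $\widetilde\Omega(Wd^{k/2})$, so the window enters as a multiplicative cost.

**Evaluating the gradient at the average.** An additive cost is possible. Following the idea of anytime online-to-batch conversion [Cut19], compute the spherical gradient at $v_t$. This replaces the second line of (1) by
$$\theta_{t+1}=\Pi\big(\theta_t+\eta\sigma(r_t-f(\rho))f'(\rho)Z_t\big).\tag{23}$$

**Proposition 5.1.** *Take a cold start with $m_1\ge d^{-1/2}$, and let $K$ be sufficiently large. For every $1\le W\le d^{O(1)}$, the update (23) reaches $\max\{m_t,x_t\}\ge1/2$ within $\widetilde O(d^k+W)$ steps with high probability.*

The direction in (23) is a one-point estimate of the reward gradient in the style of [FKM05], with a constant baseline. At $W=1$ it coincides with the squared-loss gradient used in [RH26], so their algorithm can be read either as fitting a model or as climbing the reward. The two readings give different algorithms once the center lags, and only the second survives beyond $W_c$.

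**Scope.** Our results concern constant $\eta$ and $\sigma$. They do not cover $W/W_c\to1$, the regime $W/W_c\to\infty$ for $p\ge2$, or warm starts with $p=1$ that violate the condition in Theorem 1.3(2). The lower bounds apply to the iterate and its running average; another estimator might still recover $\theta^\star$ from the collected data. Fixed delays and replay buffers create a similar repulsion, but our cancellation uses the fact that averaging preserves the plane of $\theta_{t+1}$ and $v_t$. We leave those cases open.

## Appendix A: Proofs of main lemmas

### A.1 Proof of Lemma 2.1

Averaging over the noise replaces $b$ by $\psi(A)=(f(A^\star)-f(A))f'(A)$. The first estimate holds because $A-\rho q$ and $A^\star-\rho x$ are $O_*(d^{-1/2})$.

The law of $(X_1,X_2)$ is invariant under each sign flip. Flipping $X_1$ changes $\psi(A)$ by $O_*(|X_1|(w+\hat x^{p-1}))$. Flipping $X_2$ changes it by $O_*(|X_2|\hat x^{p-1})$. This proves the next two estimates.

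Write $yX_1+zX_2=\sqrt{1-x^2}X$. Then
$$\mathbb E[(X_1,X_2)\mid X]=\frac{(y,z)X}{\sqrt{1-x^2}}.\tag{24}$$
Integration by parts gives the spherical Stein identity $\mathbb E[X\varphi(X)]=\mathbb E[\varphi'(X)(1-X^2)]/(d-2)$, as in [RH26]. Hence $\mathbb E[f(A^\star)X_2]=\sigma zH(x)/d$.

Since $\mathbb E[X_2\mid X_1]=0$, the error in (4) equals $\mathbb E[(f'(A)-f'(\rho q))f(A^\star)X_2]$. Split the first factor into its even and odd parts in $X_1$.

- The even part is $O(X_1^2)$. It pairs with the part of $f(A^\star)$ that is odd in $X_2$, which is $O_*(|X_2|\hat x^{p-1})$.
- The odd part is $O(|X_1|)$. It pairs with the part of $f(A^\star)$ that is odd in both variables, which is $O_*(|X_1X_2|\hat x^{k-2})$.

Both contributions are $O(\hat x^{k-2}/d^2)$, because $p-1\ge k-2$.

For the last assertion, Assumption 1.1 gives $H(x)\le Cx^{p-1}$ and $|H'(x)|\le Cx^{k-2}$. For $a,t\ge0$ with $a+t\le1$, the sum $f'(a+t)+f'(a-t)$ is nonnegative. This follows from monotonicity, or from evenness and convexity. If $t\le a$, the sum is at least $f'(a)$. Symmetrizing in $X$ and using $\mathbb P(|X|\le\rho x)\ge c$ gives $H(x)\ge cx^{p-1}$. The claims about $\mu$ follow. ∎

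### A.2 Proof of Lemma 2.2

We have
$$m_{t+1}=\frac{m+\eta b(A^\star-Am)}{\sqrt{1+\eta^2b^2(1-A^2)}},\qquad A^\star=O_*(\ell).$$
Thus $\Delta m=\eta b(A^\star-Am)+O_*(\eta^2\ell)=O_*(\eta\ell)$.

With $\psi$ as above, put $\Psi(A)=\psi(A)(A^\star-Ax)$, regarded as a function of $A$ with $A^\star$ fixed. Then
$$\mathbb E[b(A^\star-Am)]=\mathbb E\Psi(A)-u\,\mathbb E[A\psi(A)].$$
Since $A-\rho=\sigma wX_1+O(w^2)$ and $\Psi',\Psi''=O_*(\ell)$,
$$\mathbb E\Psi(A)=\mathbb E\Psi(\rho)+\sigma w\,\mathbb E[\Psi'(\rho)X_1]+O(w^2\ell),\qquad\mathbb E[A\psi(A)]=\rho\,\mathbb E\psi(\rho)+O(w).$$
The Stein identity gives $\mathbb E\Psi(\rho)=\mu(x)/d$. The variable $\Psi'(\rho)$ depends only on $(x,X)$, so (24) applies to the middle term. Using $wy=u+O(w^2\ell)$, we obtain the lemma with
$$\kappa_d(x)=-\rho\,\mathbb E\psi(\rho)+\frac{\sigma\,\mathbb E[\Psi'(\rho)X]}{\sqrt{1-x^2}}.$$
This function equals $\kappa(x)+O(d^{-1/2})$ and has a bounded derivative away from $\pm1$. ∎

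### A.3 Proof of Lemma 2.3

Before normalization, the new iterate is $\tilde\theta=(1-\eta bA)\theta+\eta ba$, with squared norm $1+\eta^2b^2(1-A^2)$. Its component along $v$ is $q+\eta b(\rho-qA)$. Its component orthogonal to $v$ is
$$(1-\eta bA)we+\eta\sigma bZ.\tag{25}$$
Write $\theta_{t+1}=q^+v+w^+e^+$, and note that $\|\Delta\theta\|\le\eta|b|$.

Averaging rotates the frame $(v,e^+)$ within its own plane by the angle $\omega$ with
$$\tan\omega=\frac{\alpha w^+}{1-\alpha+\alpha q^+}.$$
This gives (7) with $y^+=\langle\theta^\star,e^+\rangle$, together with the bounds on $\omega$ and $|\Delta q|$. It also gives
$$q_{t+1}=q^++\alpha(w^+)^2+O(\alpha^2),\qquad w_{t+1}^2=(w^+)^2\big(1-2\alpha q^++O(\alpha^2)\big).$$
Substituting the two components of $\tilde\theta$ and using $\eta\le1/d$ proves (6) and the first part of (5). The second part follows from $\rho-qA=\rho w^2-\sigma qwX_1$ and Lemma 2.1.

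The rotation preserves $s$, so $\Delta(s^2)=(y^+)^2-y^2$. Suppose first that $\gamma|b|\le1/4$. By (25), $e^+=\Pi(e+\Gamma(Z-X_1e))$, where
$$\Gamma=\frac{\gamma\sigma b}{1-\eta bA+\gamma\sigma bX_1}=\gamma\sigma b\,(1+O(\gamma|b|)).$$
Consequently,
$$y^+=\frac{y+\Gamma zX_2}{\sqrt{1+\Gamma^2(1-X_1^2)}},\qquad\Delta(s^2)=\frac{2\Gamma yzX_2+\Gamma^2z^2X_2^2-\Gamma^2(1-X_1^2)y^2}{1+\Gamma^2(1-X_1^2)}.$$
Expanding these expressions proves the remaining claims.

If $\gamma|b|>1/4$, only (8) needs an argument. Since $e^+\in\mathrm{span}(e,Z)$,
$$(y^+)^2\le y^2+\frac{X_2^2}{1-X_1^2}\le y^2+X_1^2+X_2^2.$$
Hence $|\Delta(s^2)|\le y^2+Y^2/d$. As $1\le4\gamma|b|$, the errors in (8) absorb both this quantity and the explicit terms. ∎

### A.4 Proof of Lemma 4.1

**The first steps.** Let $t_0=\lceil L^{C_0}\rceil$ with $C_0$ large. For $t\le t_0$ we have $w=\widetilde O(\eta)$, so (6) reads
$$\Delta(w^2)=\eta^2\sigma^2b^2+\widetilde O(\eta^2/\sqrt d).$$
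Since $\mathbb Eb^2\ge c$, Lemma B.1 gives $w_{t_0}^2\ge c\eta^2t_0$.

During these steps $A^\star-Am=O_*(w+d^{-1/2})$. Hence $\Delta m=\widetilde O(\eta/\sqrt d)$, while $\Delta x=\widetilde O(\eta^2)$. At time $t_0$, therefore, $wy=m-qx=\widetilde O(\eta/\sqrt d)$, and so $s_{t_0}^2=m_1^2+\widetilde O(1/d)$.

**Growth of the gap.** From $t_0$, run until $w\ge w_0$, or $w<w_{t_0}/2$, or $s>|m_1|+d^{-1/4}$, or $t>L^2/\eta$. Before this stopping time, $q>0$ and $\gamma^2\le C/t_0$. We also have
$$\hat x^{p-1}/d=\widetilde O\big(\sqrt{\eta/d}\big).\tag{26}$$
This is immediate when $\eta=\widetilde\Theta(1/d)$. In the remaining cases it follows from $\hat x=O(d^{-1/4})$.

Let $\chi=\Delta(w^2)/w^2$. By (6), $\chi=O_*(B)$ with $B=\eta+\gamma/\sqrt d+\gamma^2$, and $B^2\le C(\eta+\gamma^2)/t_0$. Lemma 2.1, (13) and (26) give
$$\mathbb E[\chi-\chi^2]=2\eta q(g-1/\lambda)+\gamma^2\sigma^2\mathbb Eb^2+o(\eta+\gamma^2)\ge c(\eta+\gamma^2).$$
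On $Y\le L$ we have $|\chi|\le1/2$, so $\log(1+\chi)\ge\chi-\chi^2$. Put $S_t=\sum_{t_0\le j<t}(\eta+\gamma_j^2)$. For large $C_0$, Lemma B.1 yields
$$\log(w_t^2/w_{t_0}^2)\ge cS_t-\iota\sqrt{S_t/t_0}-o(1)\ge cS_t/2-o(1).$$
Thus $w$ does not fall below $w_{t_0}/2$. Since $w_t\le1$, we also get $S_t=O(L)$. In particular, the stopping time is $O(L/\eta)$.

**Alignment of the plane.** Let $s^*$ be the maximum of $s$ from $t_0$ to the stopping time. On $Y\le L$, the middle term of (8) is non-positive, and we drop it. By Lemma 2.1 and (26), the conditional means of the first term sum to at most
$$\widetilde O(s^*/\sqrt d)\sum_j\gamma_j\sqrt\eta=\widetilde O(s^*/\sqrt d),$$
where we used $2\gamma\sqrt\eta\le\eta+\gamma^2$. Since $\sum_j\gamma_j^2=O(L)$, the martingale part and the last term of (8) contribute $\widetilde O(s^*/\sqrt d+1/d)$. Hence
$$(s^*)^2\le m_1^2+\widetilde O(s^*/\sqrt d+1/d),$$
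which gives $s^*\le|m_1|+\widetilde O(d^{-1/2})$. The process therefore stops because $w\ge w_0$. The claim about $q_{\tau_0}$ follows from $|\Delta q|\le C\eta L$. ∎

### A.5 Proof of Proposition 5.1

Stop when $\max\{m,x\}\ge1/2$. Put $\bar b=(r-f(\rho))f'(\rho)$ and $\hat m=|m|+d^{-1/2}$. Expanding (23),
$$\Delta m=\eta\sigma\bar b\langle Z,\theta^\star-m\theta\rangle+O_*(\eta^2\hat m)=O_*(\eta\hat m).$$
The Stein identity gives $\mathbb E[\bar bZ]=\sigma f'(\rho)H(x)(\theta^\star-xv)/d$, so
$$\mathbb E\Delta m=\frac{\eta\sigma^2}df'(\rho)H(x)(1-x^2-m^2+xmq)+O(\eta^2\hat m).$$
The factor $1-x^2-m^2+xmq$ is at least $1/4$ when $m,x\in[0,1/2]$.

Consider an epoch that starts with $m\ge\ell$ and $x\ge\ell/2$, where $\ell\ge d^{-1/2}$. Put $\beta=\ell^{p-1}/d$. By (9) and Lemma B.1, during any $j$ consecutive steps with $x\ge\ell/2$ and $0\le m\le4\ell$, the correlation $m$ gains at least
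$$c\eta\beta j-\iota\eta\ell\sqrt j\ge c\eta\beta j/2-o(\ell).$$
Also $x_{t+1}\ge(1-\alpha)x_t+\alpha m_{t+1}$ whenever the right side is nonnegative. By induction, $m\ge(1-o(1))\ell$ and $x\ge\ell/2$ persist.

It follows that $m$ reaches $3\ell$ within $O(\ell/(\eta\beta))=\widetilde O(d^k)$ steps. Since $\Delta m=o(\hat m)$, it then stays above $2\ell$. After $\lceil W\rceil$ further steps, $x\ge2\ell(1-e^{-1})\ge\ell$. The next epoch thus starts with $\ell$ doubled, and at most $O(\log d)$ epochs are needed. ∎

## Appendix B: Auxiliary results

**Lemma B.1.** *Fix any $C>0$. Let $\xi_t$ be $\mathcal F_{t+1}$-measurable vectors with $\|\xi_t\|=O_*(B_t)$, where $B_t\le d^C$ is $\mathcal F_t$-measurable. With probability $1-d^{-\omega(1)}$, for all $t_1<t_2\le d^C$,*
$$\Big\|\sum_{t_1\le t<t_2}\big(\xi_t-\mathbb E[\xi_t\mid\mathcal F_t]\big)\Big\|\le\iota\Big(\sum_{t_1\le t<t_2}B_t^2\Big)^{1/2}+d^{-C}.$$

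*Proof.* We use the following consequence of [Pin94, Theorem 3.4]. Suppose a Hilbert-space martingale starts at zero, has increments bounded by $a$, and has predictable quadratic variation at most $a^2$. Then its norm ever exceeds $ua$ with probability at most $2\exp(-u^2/(2+2u))$.

Replace $\xi_t$ by $\xi_t\mathbf 1_{Y_t\le L}$. With probability $1-d^{-\omega(1)}$ no term changes, and each conditional mean changes by $d^{-\omega(1)}$. For each $t_1$ and each dyadic $B\in[d^{-2C},d^{2C}]$, stop the sum just before $\sum B_t^2$ exceeds $B^2$. Apply the stated inequality with $a=\iota B$ and $u=L^2$, and take a union bound. ∎

In applications we take $C$ large enough that the last term is negligible, and we set $\xi_t=0$ after the relevant stopping time. For the weighted sums in (10), we apply the lemma once for each terminal time.
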